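# PAC Learning to Sample without Statistical Queries: Optimal Reductions to ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

In the PAC model of language generation, a learner sees uniformly random elements of an unknown language from a class $C$ over $\{-1,1\}^n$ and must output a sampler that is close to the target in total variation. Kalavasis, Li and Zampetakis (2026) reduce this task in polynomial time to four primitives: empirical risk minimization (ERM), statistical query (SQ) learning, and sampling and counting for intersections of $n$ concepts.

We show that ERM and sampling alone suffice, and that intersections of $O(n/\log n)$ concepts are enough. Under cryptographic assumptions, $o(n/\log n)$ concepts are not enough even with all four primitives. With counting restored, but still without SQ, we give a polynomial-time reduction that uses $O(n\log|C|/(\varepsilon\log^2 n))$ examples. It handles arbitrary data distributions, with approximation factor $O(n/\log^2 n)$. Both bounds are optimal up to constants among black-box reductions to these oracles. They come from a tight trade-off: losing a factor $K$ in sample complexity or in approximation corresponds to oracle cost $2^{\Theta(\sqrt{n/K})}$, up to polynomial factors.

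## 1 Introduction

A language model is trained on valid text and is expected to produce more of it. Kleinberg and Mullainathan [KM24] showed that this is possible in the limit for every countable family of languages. To study the data and computation required, one can instead ask for a sampler that approximates the data distribution [KMR+94]. De, Diakonikolas and Servedio [DDS15] did so for uniform distributions over satisfying assignments, and Kalavasis, Li and Zampetakis [KLZ26] recently adopted their model as a PAC theory of language generation.

The main theorem of [KLZ26] replaces the online learner behind the approach of [DDS15] with an ERM oracle. It retains an SQ learner, and it requires sampling and counting for intersections of up to $n$ concepts. The accompanying hardness result rules out sampling and counting for single concepts. This leaves a wide gap:

> *Which oracles, how many intersections, and how many examples does an efficient reduction from generation to ERM need?*

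We remove two of the four oracles and determine the other two quantities up to constant factors. Our results also cover the non-realizable setting, which [KLZ26] leave open.

## 2 The PAC Language Generation Model

Let $X=\{-1,1\}^n$. We identify a concept with its language, the set of points it labels $1$. We write $\bar A=X\setminus A$, and $U_A$ for the uniform distribution on a nonempty set $A$. Directly from the definition of total variation,

$$
\mathrm{TV}(U_F,U_L)=1-\frac{|F\cap L|}{\max\{|F|,|L|\}}=\max\Big\{\frac{|F\setminus L|}{|F|},\frac{|L\setminus F|}{|L|}\Big\}.\tag{1}
$$

**Definition 2.1 (PAC learning to sample [DDS15, KLZ26]).** An algorithm *PAC learns to sample* $C$ if, given $\varepsilon,\delta\in(0,1)$ and i.i.d. examples from $U_L$ for a nonempty $L\in C$, it outputs with probability at least $1-\delta$ a sampler whose law is within total variation $\varepsilon$ of $U_L$. This law is taken conditionally on the training run.

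The mass $\alpha=|L|/2^n$ is unknown to the learner. In the *agnostic* version, the examples come from an arbitrary distribution $P$ on $X$. The sampler's distance from $P$ is then compared with $\mathrm{opt}=\min_{\emptyset\ne L\in C}\mathrm{TV}(P,U_L)$.

**Definition 2.2 (Oracles).**

1. An *ERM oracle* takes a list of labeled points, possibly with repetitions, and returns a concept in $C$ with the fewest mistakes. A *consistency oracle* has to do so only when some concept makes no mistakes.
2. A *$k$-wise sampling oracle* takes at most $k$ concepts with nonempty intersection $G$ and an accuracy $\xi$. It returns a point whose law is within total variation $\xi$ of $U_G$.
3. A *$k$-wise counting oracle* takes at most $k$ concepts and $\xi,\delta\in(0,1]$. With probability at least $1-\delta$, it returns the size of their intersection within a factor $1+\xi$.
4. An *SQ learner* [Kea98] learns any $L\in C$ under any distribution $D$ from estimates of $\mathbb E_{x\sim D}\,q(x,L(x))$, for queries $q$ with values in $[-1,1]$.

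An oracle is *efficient* if its time is polynomial in $n$, its input length and its inverse accuracy. Counting may also take time polynomial in $\log(1/\delta)$. An efficient SQ learner has time and inverse tolerance $\mathrm{poly}(n,1/\varepsilon,1/\delta)$. Concepts, queries and hypotheses are assumed to be efficiently evaluable. The oracles formally defined in [KLZ26, §6.1 and §6.3.1] meet these requirements.

The *cost* of an algorithm is measured over training together with one run of its sampler. Each example, labeled point sent to ERM, concept evaluation and oracle call costs one unit, except that a counting call costs $1/\xi$. When the oracles are efficient, all our algorithms run in time polynomial in their cost bounds.

## 3 Main Results

The table compares polynomial-time reductions at constant confidence, with $d=\log_2|C|$. The lower bound on examples is for $n\le d\le\mathrm{poly}(n)$ and $1/\mathrm{poly}(n)\le\varepsilon\le1/8$.

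| | [KLZ26] | Theorem 6.2 | Theorem 6.4 | Lower bound |
|---|---|---|---|---|
| SQ learner | used | not used | not used | |
| Counting | used | not used | used | |
| Concepts per intersection | $n$ | $O(\frac n{\log n})$ | $O(\frac n{\log n})$ | $\Omega(\frac n{\log n})$ |
| Examples | $O(\frac{nd}\varepsilon)$ in the first stage alone | $O(\frac{nd}{\varepsilon\log n})$ | $O(\frac{nd}{\varepsilon\log^2n})$ | $\Omega(\frac{nd}{\varepsilon\log^2n})$ |
| Agnostic factor | realizable only | realizable only | $O(\frac n{\log^2n})$ | $\Omega(\frac n{\log^2n})$ |

**Result I.** Our first reduction needs only two oracles.

**Informal Theorem 1 (see Theorem 6.2).** *For every $k\ge1$, ERM and $k$-wise sampling suffice to PAC learn to sample at cost $\alpha^{-1/(k+1)}$ times a polynomial.*

The cost is polynomial for $k=\Theta(n/\log n)$, and its leading factor is $2^{o(n)}$ whenever $k\to\infty$. This reduction calls ERM on non-realizable lists, as the formal definition in [KLZ26] allows. Their proof needs only a consistency oracle. Theorem 6.3 improves their result under that weaker assumption too: it keeps the SQ learner, removes counting, and has the same polynomial-time range of $k$.

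**Result II.** A different algorithm uses fewer examples and tolerates noise.

**Informal Theorem 2 (see Theorem 6.4).** *For every $1\le K\le n$, ERM together with sampling and counting for intersections gives error $O(K)\cdot\mathrm{opt}+\varepsilon$ from $O(Kd/\varepsilon)$ examples, at cost $2^{O(\sqrt{n/K})}$ times a polynomial.*

**Result III.** Both trade-offs are tight.

**Informal Theorem 3 (see Theorems 7.1 and 7.3).** *For black-box reductions, the exponent $1/(k+1)$ is optimal. The exponent $\sqrt{n/K}$ is optimal up to a constant, separately for the approximation factor and for the number of examples. Under cryptographic assumptions, all four oracles of [KLZ26] together are insufficient when $k=o(n/\log n)$.*

### 3.1 Technical Overview

**Minimizing hallucinations.** As in [KLZ26], we maintain an intersection $G$ that covers most of $L$, and we use points of $G$ as artificial negative examples. Their procedure stops once these labels may be wrong. Counting detects that moment, and the SQ learner finishes the job.

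We instead ask for the concept $h$ that contains all true examples and the fewest artificial ones. If $h$ contains few of them, intersecting with $h$ shrinks $G$. Otherwise the relative size of $G\cap h$ is estimated with small multiplicative error. Since $L$ was a candidate, $G\cap h$ is then barely larger than $L$, and we can stop.

**From intersections to majorities.** If each concept misses an $\eta$ fraction of $L$, an intersection of $k$ concepts may miss a $k\eta$ fraction. To reduce this loss, we build $2b$ blocks, each an intersection of $K$ concepts. Only an $O(K\eta)$ fraction of $L$ lies in fewer than $b$ blocks, however large $b$ is.

The remaining points are covered by $\binom{2b}{b}$ intersections, one for each choice of $b$ blocks. We train each new concept against all the intersections it belongs to at once, shrinking each by a factor $2^b$. Each intersection gets $bK$ such steps, so $b^2K\ge n$ suffices.

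**Lower bounds.** We surround the target with $M$ decoy concepts. Decoy $i$ contains all $k$-tuples over $[M]$ in which $i$ occurs. Any $k$ decoys share many tuples, which hide the target from the sampling oracle. Each tuple lies in at most $k$ decoys, so about $M/k$ negative examples are needed to eliminate them all. To defeat larger intersections, we also let each decoy miss a small random part of the target.

## 4 Related Work

**Learning from satisfying assignments.** The strategy of finding a set in which the target is dense and then simulating an SQ learner is due to [DDS15]. Contraction through intersections is due to [KLZ26]. In their §6.4 they also obtain $O(n/\log(1/p))$ intersections from a learner that tolerates losing all but a $p$ fraction of its negative examples, while keeping SQ and counting. Our $O(n/\log n)$ bound likewise comes from contracting faster in each round. Hardness from signatures originates in [DDS15], and Theorem 7.3 extends the case $k=1$ proved in [KLZ26, §6.5].

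**Positive and unlabeled learning.** Minimizing the number of accepted unlabeled points while accepting all positive ones is a classical rule [LLYL02]; see also [Den98]. The SQ simulation in Section 6.3 comes from [Den98, DGL05]. Lee, Mehrotra and Zampetakis [LMZ26] iterate a constrained ERM problem in a smoothed model. These works bound additive classification error, which says little when $\alpha$ is exponentially small. Training generators against their own samples also appears in [Tu07].

**Oracle lower bounds.** Li et al. [LHS+26] prove a query lower bound for mistake-bounded generation. Like them, we use the standard method of coupling with a run that is independent of the hidden points. Okoroafor [Oko26] shows that ERM access raises the sample complexity of a different task, multicalibration.

## 5 Statistical Tools

We use three standard facts.

**Lemma 5.1 (Relative deviations).** *Let $\mathcal A$ be a finite family of sets and let $0<\gamma\le1/2$. Let $\hat Q$ be the empirical distribution of $N$ i.i.d. draws from a distribution within total variation $\xi$ of $Q$. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies*

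$$
|\hat Q(A)-Q(A)|\le\gamma Q(A)+\frac{\ln(2|\mathcal A|/\delta)}{\gamma N}+2\xi .
$$

*Proof.* Put $\ell=\ln(2|\mathcal A|/\delta)$, and let $p$ be the probability that a draw lies in $A$. Bernstein's inequality and a union bound give $|\hat Q(A)-p|\le\sqrt{2p\ell/N}+2\ell/(3N)\le\gamma p+\ell/(\gamma N)$. Now use $|p-Q(A)|\le\xi$. ∎

**Lemma 5.2 (Breadth of intersections).** *Let $S$ consist of $m\ge\gamma^{-1}((k+1)\ln|C|+\ln(2/\delta))$ draws from $U_L$. With probability at least $1-\delta/2$, every intersection $F\supseteq S$ of at most $k+1$ concepts has $U_L(F)\ge1-\gamma$.*

*Proof.* The failure probability is at most $|C|^{k+1}(1-\gamma)^m\le\delta/2$. ∎

**Lemma 5.3 (Rejection sampling).** *Suppose $Q(h)\ge\rho$, and let $R=\lceil\rho^{-1}\ln(1/\gamma)\rceil$. The sampler $\mathrm{Reject}(Q,h,\rho,\gamma)$ makes $R$ independent draws, each within $\gamma/R$ of $Q$, and returns the first one in $h$, or a fixed point if there is none. Its law is within $2\gamma$ of $Q(\cdot\mid h)$.*

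*Proof.* Replacing the draws by exact ones changes the law by at most $\gamma$. All exact draws miss $h$ with probability at most $\gamma$. ∎

## 6 Algorithms for PAC Learning to Sample

### 6.1 The Result of [KLZ26]

We record the theorem being improved. Our proofs do not use it.

**Theorem 6.1 ([KLZ26, §6.3]).** *Given an efficient ERM oracle, an efficient SQ learner, and efficient $n$-wise sampling and counting oracles, one can PAC learn to sample $C$ with $\mathrm{poly}(n,\log|C|,1/\varepsilon,1/\delta)$ examples and time.*

### 6.2 PAC Learning to Sample with ERM and Sampling Alone

**Theorem 6.2.** *Let $1\le k\le n$. Given an ERM oracle and a $k$-wise sampling oracle, Algorithm 1 PAC learns to sample $C$ from $O((k\log|C|+\log(2/\delta))/\varepsilon)$ examples. On the same event of probability $1-\delta$, its cost is*

$$
\alpha^{-1/(k+1)}\cdot\mathrm{poly}(n,\log|C|,1/\varepsilon,\log(1/\delta)).
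$$

Let $\gamma=\varepsilon/7$ and $\ell=\ln(4(k+1)(n+2)|C|/\delta)$.

> **Algorithm 1.** Draw a sample $S$ of the size given in Lemma 5.2.
> For $T=2,4,\dots,2^{n+2}$, set $G=X$ and perform $k+1$ rounds of the following.
>
> 1. Draw $N=\lceil2T\ell/\gamma^2\rceil$ points from $U_G$ with accuracy $\gamma/(4T)$. Let $\hat Q$ be their empirical distribution.
> 2. Run ERM on these points, labeled $-1$, and $N+1$ copies of $S$, labeled $1$. Call the answer $h$.
> 3. If $\hat Q(h)\ge1/T$, return $\mathrm{Reject}(U_G,h,1/(2T),\gamma)$. Otherwise replace $G$ by $G\cap h$.

*Proof.* In Step 2, the target makes at most $N$ mistakes, while a concept that misses a point of $S$ makes more than $N$. Hence

$$
h\supseteq S\qquad\text{and}\qquad\hat Q(h)\le\hat Q(L).\tag{2}
$$

In particular, we only sample from nonempty intersections of at most $k$ concepts.

There are at most $(k+1)(n+2)$ rounds. Apply Lemma 5.1 to each of them, conditionally on the past. With probability at least $1-\delta$, the conclusion of Lemma 5.2 holds and, in every round,

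$$
|\hat Q(f)-U_G(f)|\le\gamma U_G(f)+\gamma/T\qquad\text{for all }f\in C.\tag{3}
$$

We condition on this event.

**Termination.** If a round does not return, then (3) gives $U_G(h)\le\frac{1+\gamma}{(1-\gamma)T}\le2/T$. If none of the $k+1$ rounds for a given $T$ returns, the final set $G$ therefore satisfies

$$
\alpha/2\le|G|/2^n\le(2/T)^{k+1},
$$

where the first inequality comes from Lemma 5.2. This forces $T<3\alpha^{-1/(k+1)}$. So the algorithm returns at the latest when $T$ is the first power of two that is at least $3\alpha^{-1/(k+1)}$. That value is at most $2^{n+2}$. A round costs $O(N|S|)$, which gives the cost bound.

**Correctness.** Consider the returning round, and put $v=\hat Q(h)\ge1/T$ and $F=G\cap h$. By (2), (3) and $\gamma/T\le\gamma v$,

$$
\frac{1-\gamma}{1+\gamma}\,v\le U_G(h)\le\frac{1+\gamma}{1-\gamma}\,v,\qquad U_G(L)\ge\frac{1-\gamma}{1+\gamma}\,v .
$$

Thus $U_G(h)\ge1/(2T)$ and $|L|\ge|G\cap L|\ge(1-4\gamma)|F|$. Lemma 5.2 gives $|F\cap L|\ge(1-\gamma)|L|$, so $\mathrm{TV}(U_F,U_L)\le5\gamma$ by (1). Rejection sampling adds $2\gamma$, for a total of $\varepsilon$. ∎

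### 6.3 PAC Learning to Sample with a Consistency Oracle

**Theorem 6.3.** *Let $1\le k\le n$. Given an efficient consistency oracle, an efficient SQ learner and an efficient $k$-wise sampling oracle, one can PAC learn to sample $C$. On the success event, the time is $\mathrm{poly}(\alpha^{-1/(k+1)},n,\log|C|,1/\varepsilon,1/\delta)$.*

*Proof.* Give the $j$-th sampling call during training accuracy $\delta/(20j^2)$. By coupling, we may treat these calls as exact at a loss of $\delta/10$ in probability. Let $\gamma=\varepsilon/9$ and $\delta'=\delta/(20(k+1)(n+2))$, and draw $S$ as in Lemma 5.2.

**Finding a dense set.** Use the loops of Algorithm 1 with the following round. Draw $N=\lceil T\ln(|C|/\delta')\rceil$ points from $U_G$. Ask the oracle for a concept $h\supseteq S$ that excludes all of them, stopping it at its time bound and checking its answer. If it succeeds, replace $G$ by $G\cap h$. Otherwise leave both loops.

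In any round, the probability that some concept with $U_G(h)>1/T$ excludes all the points is at most $|C|e^{-N/T}\le\delta'$. So the termination argument above applies, and we exit with $T<6\alpha^{-1/(k+1)}$.

The oracle can fail only if some drawn point lies in $L$. When $U_G(L)<\rho_0:=\delta'/N$, this has probability at most $\delta'$. Outside events of total probability $\delta/2+\delta/10$, we thus obtain $G$ with

$$
U_L(G)\ge1-\gamma\qquad\text{and}\qquad\rho:=U_G(L)\ge\rho_0 .
$$

**Simulating queries without counting.** Every query satisfies

$$
\mathbb E_{U_G}\,q(x,L(x))=\mathbb E_{U_G}\,q(x,-1)+\rho\,\mathbb E_{U_{G\cap L}}[q(x,1)-q(x,-1)].
$$

Fresh examples that fall in $G$ have law $U_{G\cap L}$, so both expectations on the right can be estimated.

Let $\tau$ be the tolerance of the SQ learner for error $\gamma\rho_0$ and failure probability $\delta/8$. Run it once for each guess of $\rho$ in a grid of spacing $\tau/8$, estimating both expectations within $\tau/4$. Discard runs that violate the time or tolerance bound. For the closest guess all answers are valid, so some resulting hypothesis $g^\star$ has $U_G(g^\star\triangle L)\le\gamma\rho$.

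**Selecting a hypothesis.** For each hypothesis $g$, estimate $U_{G\cap L}(g)$ within $\gamma$ and $U_G(g)$ within $\gamma\rho_0$. Polynomially many draws make all estimates in this step and the previous one correct, except with probability $\delta/8$. Among hypotheses whose first estimate is at least $1-2\gamma$, choose $g$ with the smallest second estimate.

Since $g^\star$ qualifies, $U_{G\cap L}(g)\ge1-3\gamma$ and $U_G(g)\le(1+3\gamma)\rho$. Hence $F=G\cap g$ has $|F\cap L|\ge(1-4\gamma)|L|$ and $|F|\le(1+3\gamma)|L|$. By (1), $\mathrm{TV}(U_F,U_L)\le7\gamma$. Also $U_G(g)\ge\rho_0/2$, so $\mathrm{Reject}(U_G,g,\rho_0/2,\gamma)$ has error at most $\varepsilon$. The failure probabilities sum to less than $\delta$. ∎

### 6.4 Trade-offs between Examples, Noise and Cost

**Theorem 6.4.** *Let $1\le K\le n$ be an integer. Suppose we have an ERM oracle, and sampling and counting oracles for intersections of at most $2\sqrt{nK}$ concepts. For every distribution $P$, Algorithm 2 draws $O(K\log(2|C|/\delta)/\varepsilon)$ examples. With probability at least $1-\delta$, it outputs a sampler within total variation*

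$$
640K\cdot\mathrm{opt}+\varepsilon
$$

*of $P$. Its cost is $2^{O(\sqrt{n/K})}\cdot\mathrm{poly}(n,\log|C|,1/\varepsilon,\log(1/\delta))$.*

The choice $K=\lceil n/\log_2^2n\rceil$ gives the polynomial-time bounds of Section 3. The choice $K=1$ gives a constant approximation factor with leading cost $2^{O(\sqrt n)}$.

The algorithm uses the parameters

$$
b=\lceil\sqrt{n/K}\rceil,\quad\mu=\frac{\varepsilon}{640K},\quad m=\Big\lceil\frac{4\ln(4|C|/\delta)}{\mu}\Big\rceil,\quad\Lambda=8^b,\quad\Gamma=\Big\lceil\frac{4\cdot32^b}{\mu}\Big\rceil .
$$

It draws a single sample $S$ of size $m$, with empirical distribution $\hat P$.

Its main subroutine is $\mathrm{Fit}(Q,\lambda)$. Here $\lambda$ is a positive integer, $Q$ is a distribution on $X\cup\{\bot\}$, and the symbol $\bot$ belongs to no concept. For failure probability $\delta'$, let $R=\lceil2\ln(2|C|/\delta')/\mu^2\rceil$. The subroutine makes $\lambda mR$ i.i.d. draws within $\mu/(4\lambda)$ of $Q$ and labels those other than $\bot$ by $-1$. It adds $R$ copies of $S$, labeled $1$, and returns the answer of ERM.

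> **Algorithm 2.** For $s=2^n,2^{n-1},\dots,1$:
>
> 1. For each $I\subseteq[2b]$ of size $b$, set $G_I=X$.
> 2. For each *phase* $j=1,\dots,2b$, repeat $K$ times:
>    - Call $I$ *active* if $j\in I$ and a factor-2 estimate of $|G_I|$ exceeds $2\Lambda s/\mu$.
>    - If any $I$ is active, let $Q$ be the average of $U_{G_I}$ over active $I$. Compute $h=\mathrm{Fit}(Q,\Lambda)$, and replace each active $G_I$ by $G_I\cap h$.
> 3. Let $A=\bigcup_IG_I$. Let $Q_A$ give mass $1/(2s\Gamma)$ to each point of $A$ and the rest to $\bot$. Compute $h=\mathrm{Fit}(Q_A,\Gamma)$, and put $F=A\cap h$.
> 4. Estimate $|F|/s=2\Gamma Q_A(h)$ within $0.05$ by sampling. If the estimate exceeds $0.35$, return $\mathrm{Reject}(Q_A,h,0.15/\Gamma,\mu)$.
>
> If a step cannot be carried out or the loop ends, return any sampler.

There are $2^{O(b)}\mathrm{poly}(n)$ counting calls, calls to Fit and estimates in Step 4. Choose their common failure probability $\delta'$ so that the total is at most $\delta/2$. Then $\ln(1/\delta')=O(n+\ln(1/\delta))$.

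For the analysis, let $L$ attain $\mathrm{opt}$, and put $\kappa=\mathrm{opt}+\mu$ and $\beta=64K\kappa$. The claimed error bound equals $10\beta$, so we may assume $\beta\le1/10$. Apply Lemma 5.1 with $\gamma=1/4$ to the complements of concepts. With probability at least $1-\delta/2$,

$$
\hat P(\bar L)\le2\kappa\qquad\text{and}\qquad\hat P(\bar f)\ge\tfrac34U_L(\bar f)-\kappa\quad\text{for all }f\in C.\tag{4}
$$

We condition on (4). Since it holds for all concepts at once, $S$ can be reused in every call to Fit.

**Lemma 6.5 (One ERM call).** *If $\lambda Q(L)\le1$, then with probability at least $1-\delta'$ the concept $h=\mathrm{Fit}(Q,\lambda)$ satisfies*

$$
\tfrac34U_L(\bar h)+\lambda Q(h)\le\lambda Q(L)+9\kappa .
$$

*Proof.* Let $\hat Q$ be the empirical distribution of the draws. Lemma 5.1 with $\gamma=\mu$ gives $|\lambda\hat Q(f)-\lambda Q(f)|\le\mu\lambda Q(f)+\mu$ for all $f\in C$. A concept $f$ makes $mR(\hat P(\bar f)+\lambda\hat Q(f))$ mistakes. Comparing $h$ with $L$,

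$$
\hat P(\bar h)+\lambda\hat Q(h)\le\hat P(\bar L)+\lambda Q(L)+2\mu.\tag{5}
$$

The right side is at most $2+2\mu$, so $\lambda Q(h)\le(2+3\mu)/(1-\mu)\le3$. Consequently $\lambda\hat Q(h)\ge\lambda Q(h)-4\mu$. Substitute this and (4) into (5), and use $3\kappa+6\mu\le9\kappa$. ∎

From now on, assume that all these calls and estimates succeed.

**Lemma 6.6 (Majority cover).** *If $s\ge|L|$, then after Step 2 we have $\sum_I|G_I|\le\Gamma s$ and $U_L(\bar A)\le28K\kappa$.*

*Proof.* An active set has size greater than $\Lambda s/\mu$, so each mixture in Step 2 satisfies $\Lambda Q(L)\le\mu$. By Lemma 6.5, every concept $h$ found in that step has

$$
U_L(\bar h)\le14\kappa\qquad\text{and}\qquad\Lambda Q(h)\le10\kappa\le1 .
$$

The mixture has at most $4^b$ components. Hence $U_{G_I}(h)\le4^b/\Lambda=2^{-b}$ for every active $I$.

Each $I$ is examined $bK$ times. If it is always active, its final set has size at most $2^{n-b^2K}\le1$. Otherwise the size was at most $4\Lambda s/\mu$ at some examination, and it never increases. Summing over $I$ gives the first claim.

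Let $g_j$ be the intersection of the concepts found in phase $j$, with $g_j=X$ if there are none. Then $U_L(\bar g_j)\le14K\kappa$ and $G_I\supseteq\bigcap_{j\in I}g_j$. A point outside $A$ therefore lies outside more than $b$ of the $2b$ sets $g_j$. Markov's inequality gives $U_L(\bar A)\le2b\cdot14K\kappa/b=28K\kappa$. ∎

*Proof of Theorem 6.4.* We show that $s\ge|L|$ in every iteration. This holds initially. Consider any iteration in which it holds.

**Sampling from $Q_A$.** We use the method of Karp, Luby and Madras [KLM89]. Choose $I$ with probability $|G_I|/(2s\Gamma)$, and output $\bot$ with the remaining probability. Draw $x$ from $U_{G_I}$. Output $x$ if $I$ is the first index, in a fixed order, whose set contains $x$, and output $\bot$ otherwise. The result has law $Q_A$.

By Lemma 6.6, the selection probabilities sum to at most $1/2$. Counts and samples of accuracy $\xi$ therefore give a law within $2\xi$ of $Q_A$. We compute the counts once for each batch of draws, and we store them in the output sampler.

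**The set $F$.** We have $\Gamma Q_A(L)=|A\cap L|/(2s)\le1/2$. Lemma 6.5 gives

$$
\tfrac34U_L(\bar h)+\frac{|F|-|A\cap L|}{2s}\le9\kappa .
$$

Moreover $|F|-|A\cap L|\ge|F\setminus L|-|L\setminus h|\ge|F\setminus L|-sU_L(\bar h)$. Thus $\frac14U_L(\bar h)+|F\setminus L|/(2s)\le9\kappa$. Together with Lemma 6.6, this yields

$$
U_L(\bar F)\le28K\kappa+36\kappa\le\beta,\qquad|F\setminus L|\le18\kappa s.\tag{6}
$$

**The stopping rule.** If Step 4 does not return, then $|F|\le0.4s$. By (6), $|L|\le|F|/0.9\le s/2$, so the invariant is preserved. Since $|L|\ge1$, some iteration returns.

In that iteration $|F|\ge0.3s$, so $Q_A(h)\ge0.15/\Gamma$. By (1) and (6), $\mathrm{TV}(U_F,U_L)\le\max\{60\kappa,\beta\}=\beta$. Since $Q_A(\cdot\mid h)=U_F$, the sampler is within $\mathrm{opt}+\beta+2\mu\le10\beta$ of $P$.

**Resources.** Each $G_I$ is an intersection of at most $bK\le2\sqrt{nK}$ concepts. All loop lengths, numbers of draws and inverse accuracies are $2^{O(b)}$ times a polynomial, regardless of $\mathrm{opt}$. ∎

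## 7 Lower Bounds for PAC Learning to Sample

### 7.1 The Trade-offs Are Optimal

A *black-box* algorithm knows $n$ and a bound on $|C|$, and otherwise accesses $C$ through oracles. ERM returns names of concepts, and these names can be evaluated or passed to the sampling and counting oracles. The algorithm must work with any correct oracles. We also grant it exact sampling, unlimited computation, and unit-cost membership queries to the support of the data distribution.

**Theorem 7.1.** *Consider a black-box algorithm with cost at most $q\ge1$ and success probability at least $2/3$. Let $k,K,d$ be positive integers.*

1. *(Intersections.) Let $r=\lfloor(n-1)/(k+2)\rfloor\ge1$ and $\alpha=2^{r-n}$. Suppose the algorithm uses $k$-wise sampling and counting and reaches error $1/2$ for all targets of mass $\alpha$ in all classes with $|C|\le2^n$. Then*
$$q\ge\frac{2^r}{100k}\ge\frac{\alpha^{-1/(k+1)}}{300k}.$$
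2. *(Noise.) Suppose it reaches error $K\cdot\mathrm{opt}+1/4$ for all $P$ and all classes with $|C|\le2^n$. Then $q\ge2^{\sqrt{n/(19K)}}/(200n)$.*
3. *(Examples.) Let $d\ge n$ and $\varepsilon\le1/8$. Suppose it reaches error $\varepsilon$ in the realizable case for all classes with $|C|\le2^d$, using at most $Kd/(96\varepsilon)$ examples. Then $q\ge\varepsilon\,2^{\sqrt{n/(19K)}}/(40nd)$.*

*Items 2 and 3 allow intersections of any number of concepts.*

When $q$, $d$ and $1/\varepsilon$ are polynomial in $n$, Item 1 forces $k=\Omega(n/\log n)$, and Items 2 and 3 force $K=\Omega(n/\log^2n)$.

One random construction serves all three items. Its parameters are $k$, $M=2^r$ with $r\ge1$ and $(k+2)r+1\le n$, sizes $H\le H'\le M$, and $\theta\in[0,1]$. Fix three disjoint parts of $X$:

- a public set of $H'-H$ points;
- a copy of $[H]\times[M]$;
- a copy $W$ of $[M]^k\times[M^2]$.

They fit because $M+M^2+M^{k+2}\le2^n$. Let $W_i$ consist of the points of $W$ whose $k$-tuple contains $i$.

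Make the following choices independently. For $u\in[H]$, choose $\sigma_u$ uniformly from $[M]$ and call $(u,\sigma_u)$ a *hidden* point. For $i\in[M]$, put each hidden point in a set $B_i$ with probability $\theta$. Choose $i^\star$ uniformly from $[M]$.

Let $V$ be the set of public and hidden points. The data distribution is $U_V$, and the two classes are

$$
\begin{aligned}
C_1&=\{V\}\cup\{(V\setminus B)\cup W_i:\ i\in[M],\ B\subseteq B_i\},\\
C_2&=\{V\setminus B_{i^\star}\}\cup\{(V\setminus B_i)\cup W_i:\ i\in[M]\}.
\end{aligned}
$$

In each class, the first concept is *special* and the others are *decoys*.

We now fix the oracles. The name $(i,E)$ denotes the decoy $(V\setminus(B_i\setminus E))\cup W_i$. For $C_1$, ERM considers all names in which $E$ is a subset of its input points. For $C_2$, it considers only $E=\emptyset$. It returns the lexicographically first of these names with the fewest mistakes, unless the special concept is strictly better. This is a correct ERM oracle, because each decoy agrees on the input with one that is considered.

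An intersection of decoys with between $1$ and $k$ distinct indices has at least $M^2$ points in $W$ and at most $M$ other points. For such an intersection and $\xi\ge1/M$, the counting oracle reports only the number of points in $W$, which is a valid answer. In all other cases it counts exactly. Sampling from an empty set returns $\bot$.

Draw the algorithm's whole allowance of examples in advance. Call a hidden point *fresh* if it is not among them.

**Lemma 7.2 (Fresh points stay hidden).** *Suppose that the algorithm uses only $k$-wise oracles, or that $\theta k\ge2r$. For either class, its sampler outputs a fresh point with probability at most $5qk/M$. The probability is over the construction, training and sampling.*

*Proof.* We may assume $qk<M$. Every counting call then has $\xi\ge1/q>1/M$.

Define a *reference run* with the same examples and coins, stopped at cost $q$. Its oracles follow the rules above, but the fresh points are deleted from $V$ and the special concept is never returned. Condition on the examples. The reference run is then independent of $i^\star$, of the values $\sigma_u$ of fresh points, and of their memberships in the sets $B_i$.

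Couple the real run to the reference run, and consider four events.

1. The reference run evaluates, queries, sends to ERM or outputs a fresh point. This has probability at most $(q+1)/M$.
2. The index $i^\star$ occurs in a tuple that it sends to ERM. This has probability at most $qk/M$.
3. It samples or counts an intersection with more than $k$ distinct indices, and some fresh point lies in none of the corresponding sets $B_i$. Either no such call is allowed, or this has probability at most $qM(1-\theta)^k\le q/M$.
4. A sampling call with at most $k$ distinct indices is answered differently. The real intersection adds at most $M$ points to a set of at least $M^2$ points. The two answers can therefore be coupled to differ with probability at most $1/M$, for a total of $q/M$.

If none of these events occurs, the runs agree by induction on the calls, as we now check.

Evaluations and membership queries agree, and each name makes the same mistakes on an ERM input in both runs. The special concept is never strictly better. In $C_2$, it agrees on the input with decoy $i^\star$. In $C_1$, it agrees with $(i,E)$, where $E$ is the set of all input points and $i$ occurs in no input tuple. Such an $i$ exists because $qk<M$.

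Counts with at most $k$ distinct indices do not depend on $V$, and the corresponding samples agree because Event 4 fails. Intersections with more indices contain no fresh point, since Events 1 and 3 fail. They are therefore the same set in both runs.

So the real output is fresh with probability at most $(3q+1+qk)/M\le5qk/M$. ∎

*Proof of Theorem 7.1.* **Intersections.** Use $C_1$ with $H=H'=M$ and $\theta=0$, so that $|C_1|=M+1$. Suppose $q\le M/(100k)$. Then fresh points have mass at least $0.99$ under $U_V$. A correct learner outputs one with probability at least $\frac23\cdot0.49$, while Lemma 7.2 bounds this probability by $0.05$. This contradiction proves the first inequality. The second follows from $n-r\le(k+1)r+k+2$, which gives $\alpha^{-1/(k+1)}<3M$.

For the other two items, take

$$
r=\lfloor\sqrt{n/(19K)}\rfloor,\qquad k=16Kr,\qquad\theta=1/(8K).
$$

The claims are trivial if $r=0$. Otherwise $(k+2)r+1\le19Kr^2\le n$ and $\theta k=2r$. Also $k\le n$ and $M\ge\frac12\,2^{\sqrt{n/(19K)}}$.

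**Noise.** Use $C_2$ with $H=H'=M$. By Markov's inequality, $|B_{i^\star}|/M\le1/(4K)$ with probability at least $1/2$. In that case $\mathrm{opt}\le1/(4K)$, so the required error is at most $1/2$. If $q\le M/(100k)$, the output is fresh with probability at least $\frac12\cdot\frac23\cdot0.49>0.05$. This contradicts Lemma 7.2.

**Examples.** Use $C_1$ with $H=Kd$ and $H'=\lceil H/(8\varepsilon)\rceil\le H/(4\varepsilon)$. If $H'>M$, the claimed bound is below $1$, so assume $H'\le M$.

Each $|B_i|$ is binomial with mean $d/8$. By a Chernoff bound and $d\ge19r$, the probability that some $|B_i|$ exceeds $d/2$ is at most $M(e/4)^{d/2}\le1/2$. So with probability at least $1/2$ we have $|C_1|\le1+M2^{d/2}\le2^d$.

Fix such an instance. The learner receives at most $H'/12$ examples, so the expected number of hidden points it sees is at most $H/12$. With probability at least $5/6$, at least $H/2$ hidden points are fresh, and they have total mass at least $2\varepsilon$. With probability at least $1/2$, this happens and the learner also succeeds. Its sampler then outputs a fresh point with probability at least $\varepsilon$.

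Lemma 7.2 now gives $5qk/M\ge\varepsilon/4$, which implies the claim. ∎

### 7.2 Intersections of $o(n/\log n)$ Concepts Do Not Suffice

The threshold for intersections also holds for algorithms that are not black-box, and in the presence of an SQ learner.

A *unique signature scheme* derives a public key $\mathrm{pk}(s)$ and a secret key from a seed $s$. Its deterministic verifier is defined for every putative public key. Under $\mathrm{pk}(s)$, each message has exactly one valid signature, which is efficiently computable from $s$. Messages have length at least the security parameter $\lambda$.

The scheme is *RMA-secure* if no polynomial-time adversary, given $\mathrm{pk}(s)$ for a uniform $s$ and signatures of polynomially many uniform messages, signs a new message with non-negligible probability. This is the assumption of [KLZ26, §6.5].

A polynomial-time generator $\{0,1\}^r\to\{0,1\}^{r+1}$ is *exponentially secure* if, for some $c_0>0$ and all large $r$, circuits of size $2^{c_0r}$ distinguish its output from uniform with advantage at most $2^{-c_0r}$.

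**Theorem 7.3.** *Assume that an RMA-secure unique signature scheme exists. Let $k=k(n)\ge1$ be computable in time $\mathrm{poly}(n)$, and suppose that either*

- *(i) $k\le n^{1-\zeta}$ for a constant $\zeta\in(0,1)$, or*
- *(ii) $k=o(n/\log n)$ and an exponentially secure generator exists.*

*Then there is a class $C$ with $\log_2|C|\le n$ that has an efficient ERM oracle, an efficient SQ learner, and efficient $k$-wise sampling and counting oracles. No polynomial-time algorithm PAC learns to sample $C$ with $\varepsilon=1/4$ and $\delta=1/3$.*

*Proof.* **Parameters.** Let $\lambda^c$ bound the lengths of seeds, public keys, messages and signatures. In case (i), take $\lambda=\lfloor n^{\zeta/(2c)}\rfloor$ and let $r$ be the seed length.

In case (ii), take $\lambda=\lfloor n^{1/(2c)}\rfloor$ and $r=\lfloor n/(2k)\rfloor=\omega(\log n)$. Use an $r$-bit seed, and expand it to the original seed length by iterating the generator. By a hybrid argument, polynomial-size circuits distinguish the expanded seed from uniform with advantage at most $n2^{-c_0r}=n^{-\omega(1)}$. The forging experiment can be simulated from that seed, so the scheme remains secure. It remains unique because uniqueness holds for every seed.

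In both cases $3\lambda^c+kr+1\le n$ for large $n$, and $n\le\mathrm{poly}(\lambda)$.

**The class.** A point encodes a triple $(p,z,t)$. Here $p$ is a putative public key, $z$ is a message–signature pair, and $t$ is either the symbol $\star$ or a $k$-tuple of seeds. We fix one $n$-bit encoding of each triple, and other strings belong to no concept. Define

$$
V_p=\{(p,z,\star):z\text{ is valid under }p\},\qquad W_{p,s}=\{(p,z,t):s\text{ occurs in }t\},
$$

where $z$ is unrestricted in $W_{p,s}$. For each pair $(p,s)$, the class contains the concept

$$
L_{p,s}=\begin{cases}V_p&\text{if }\mathrm{pk}(s)=p,\\ V_p\cup W_{p,s}&\text{otherwise.}\end{cases}
$$

**Sampling and counting.** Consider at most $k$ concepts. If their keys differ, the intersection is empty. Otherwise let $p$ be the common key and $D$ the set of their seeds.

If $\mathrm{pk}(s)=p$ for some $s\in D$, the intersection is $V_p$. Its size is the number of messages, and we sample it by signing a uniform message.

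In the remaining case, let $\mathcal T$ be the set of tuples containing all of $D$. It is nonempty because $|D|\le k$. The intersection consists of $V_p$ and all $(p,z,t)$ with $t\in\mathcal T$. It therefore fills at least half of

$$
Y=\{(p,z,t):t\in\mathcal T\cup\{\star\}\}.
$$

Let $a(i,j)$ count the $i$-tuples that contain $j$ prescribed seeds. Then $a(0,j)=\mathbf 1[j=0]$ and

$$
a(i,j)=j\,a(i-1,j-1)+(2^r-j)\,a(i-1,j).
$$

This recurrence lets us count $\mathcal T$ and sample it one coordinate at a time, and hence count and sample $Y$. Estimating the fraction of $Y$ that lies in the intersection gives approximate counting. Rejection from $Y$ gives a sample that is exactly uniform conditionally on success, so the stronger pointwise definition of sampling in [KLZ26] is also met.

**Implementing ERM.** Consider an input of $N$ points. If $p$ occurs in none of them, $L_{p,s}$ rejects them all. If $s$ occurs in none of their tuples, $L_{p,s}$ agrees with $V_p$ on them. It thus suffices to try the keys and seeds that occur, together with one absent key and one absent seed when these exist. There are at most $(N+1)(kN+1)$ candidates.

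**Learning with statistical queries.** For an efficiently computable attribute of at most $n$ bits, statistical queries can list all values of probability at least $\tau$. Extend prefixes one bit at a time, estimate their probabilities within $\tau/4$, and keep those with estimate at least $3\tau/4$. At most $2/\tau$ prefixes survive at each length.

Apply this with $\tau=\varepsilon/(2k)$ to the attribute $p$ and to each attribute $(p,t_j)$, $j\in[k]$. Take as candidates $\emptyset$, the set $V_p$ for each listed $p$, and $L_{p,s}$ for each listed $(p,s)$. For a target $L_{p,s}$, some candidate has error at most $\varepsilon/2$:

- If the target has mass at most $\varepsilon/2$, use $\emptyset$.
- Otherwise $p$ is listed. If $L_{p,s}\setminus V_p$ has mass at most $\varepsilon/2$, use $V_p$.
- Otherwise $(p,s)$ has probability at least $\tau$ in some coordinate $j$, so the target is a candidate.

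Estimate each candidate's error within $\varepsilon/4$ and return the best. Its error is at most $\varepsilon$.

**Constructing a forger.** This step follows [DDS15, KLZ26]. For $p=\mathrm{pk}(s)$, signatures of uniform messages give uniform examples from $L_{p,s}=V_p$. Give $N=\mathrm{poly}(n)$ of them to a supposed learner, and run its sampler once. The output is a valid signature of a new message with probability at least $\frac23(\frac34-N2^{-\lambda})$. This contradicts RMA security. ∎

## 8 Conclusion

ERM and sampling from intersections of $\Theta(n/\log n)$ concepts suffice for PAC learning to sample in polynomial time, and this number of concepts is optimal. With a counting oracle, polynomial-cost black-box reductions lose a factor $\Theta(n/\log^2n)$ in examples and in agnostic error.

Two questions remain. Can the counting oracle be removed from Theorem 6.4? Do the black-box lower bounds on examples and noise have cryptographic counterparts?
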